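\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,algorithm,cite,url}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\LARGE\bf Tight Bounds for Black-Box Learning of Markov Policies in Constrained MDPs, with Application to Signal Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of turning an arbitrary reinforcement learning algorithm into one that returns an $\eps$-optimal Markov policy for a finite-horizon constrained Markov decision process with $S$ states and horizon $H$. Control under a probabilistic signal temporal logic constraint is a special case. The reduction of Kalagarla, Jain, and Nuzzo calls the learner polynomially many times in $1/\eps$ and estimates an occupancy measure after each call. We give a model-free reduction whose calls together cost as much as $O(\log\log(1/\eps))$ calls at accuracy $\Theta(\eps)$. It uses $O(SH/\eps)+\tilde O(1/\eps^2)$ further episodes, for any number of actions and without strict feasibility. We prove that both the $\log\log(1/\eps)$ factor and the $SH/\eps$ term are necessary. The main tool is a bound of $1/\sqrt N+13S(H+1)/N$ on the expected error of the empirical Markov policy of $N$ episodes, valid even when the episodes come from a history-dependent policy. If the learner can be started after a prescribed policy prefix, we also remove the dependence of the reduction on the state space.
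\end{abstract}

\section{Introduction}

Many control tasks require a small expected cost together with a prescribed probability of meeting a signal temporal logic (STL) specification~\cite{maler}. Kalagarla, Jain, and Nuzzo~\cite{kjn} express such tasks as finite-horizon constrained Markov decision processes (CMDPs)~\cite{altman}. Their main result, \cite[Theorem~2]{kjn}, shows that any model-free reinforcement learning (RL) algorithm can be used as a black box to solve a general CMDP. The output is a single randomized \emph{Markov} policy, whereas earlier reductions~\cite{le,miryoosefi} return a mixture of policies.

That guarantee has two expensive ingredients. The Lagrange multiplier is found by no-regret learning, with a full run of the RL algorithm at every iteration. The Markov policy is then read off an estimated occupancy measure, which must be accurate in $\ell_1$ norm. This paper asks how much each of the two steps has to cost.

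We make three contributions, stated here for costs whose total over an episode lies in $[0,1]$. First, we show that the occupancy measure need not be estimated accurately. The empirical policy has the right cost after $O(SH/\eps+1/\eps^2)$ episodes, regardless of the number of actions $A$. The $\ell_1$ analysis asks for at least order $SAH^2/\eps^2$ episodes. Second, we find the multiplier for the price of $O(\log\log(1/\eps))$ accurate runs of the RL algorithm. We prove that no reduction can improve either $SH/\eps$ or $\log\log(1/\eps)$. Third, we show that if the RL algorithm can be started after a fixed policy prefix, a Markov policy can be obtained with a number of additional episodes that does not depend on the state space. This is relevant to STL, where the augmented state space is exponential in the number of temporal subformulae.

Later work has not removed these two costs. The black-box framework of Liu, Yang, and Vaswani~\cite{lyv} uses polynomially many primal-dual iterations and returns a mixture. Liu, Li, and Yang~\cite{lly} attain the minimax sample complexity of online CMDPs up to logarithms, with a model-based algorithm that also returns a mixture. Guarantees for individual iterates~\cite{ding,tran} rely on particular policy updates and do not accept an arbitrary learner. Bisection or cutting planes on the multiplier, as in~\cite{gladin}, take order $\log(1/\eps)$ accurate solves. The result closest to our conversion bound is due to Rajaraman et al.~\cite{rajaraman}. They bound the expected shortfall of the empirical policy by $O(SH\log N/N)$ when the $N$ episodes come from a \emph{Markov} policy. A mixture is not Markov, since its choices at different steps are correlated, and decoupling the steps with a separate batch for each costs another factor of $H$. Our bound removes both the Markov assumption and the logarithm.

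We use several known ideas. Two Lagrangian-optimal policies suffice for one constraint~\cite{beutler}. Our three-point search with increasing accuracy is adapted from bandit convex optimization~\cite{agarwal}. The rarely visited states in our first lower bound follow the missing-mass constructions of~\cite{rajaraman}. Fixing a policy one step at a time, as in Section~\ref{sec:free}, resembles forward training in imitation learning~\cite{ross}.

\section{Preliminaries}

Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors.

\noindent\textbf{Finite-Horizon CMDPs.} There are $S$ states, $A$ actions, steps $h=0,\ldots,H$ with $H\ge1$, an initial state $s_0$, and transition probabilities $p_h(s'|s,a)$. We write $p_hf(s,a)=\sum_{s'}p_h(s'|s,a)f(s')$. The objective cost $c$ and the constraint cost $d$ are non-negative and \emph{normalized}:
\[
\sum_{h=0}^H\max_{s,a}c_h(s,a)\le1,\qquad \sum_{h=0}^H\max_{s,a}d_h(s,a)\le1.
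\]
Costs in $[0,\bar C]$, as in~\cite{kjn}, are normalized by dividing by $\bar C(H+1)$.

A \emph{policy} may be randomized and history-dependent. It is \emph{Markov} if it has the form $\pi_h(a|s)$. A \emph{mixture} draws one policy at the start of the episode and follows it throughout. Let $C(\pi)$ and $D(\pi)$ be the expected totals of $c$ and $d$. For a threshold $l\in[0,1]$, let $\pi^*$ attain
\[
V^*=\min\{C(\pi):D(\pi)\le l\}.
\]
A policy is \emph{$\eps$-optimal} if $C(\pi)\le V^*+\eps$ and $D(\pi)\le l+\eps$.

\noindent\textbf{Occupancy Measures.} The occupancy measure of a policy $\mu$ is $q^\mu_h(s,a)=\Pr_\mu(s_h=s,a_h=a)$. Define
\begin{equation}\label{eq:bar}
\bar\pi_h(a|s)=\frac{q_h^\mu(s,a)}{\sum_bq_h^\mu(s,b)},
\end{equation}
with an arbitrary choice where the denominator vanishes. The Markov policy $\bar\pi$ has the same occupancy measure as $\mu$, and hence the same expected costs~\cite{derman}. The \emph{empirical policy} of $N$ episodes is obtained by replacing $q^\mu$ in~\eqref{eq:bar} with visit counts.

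\noindent\textbf{STL Specifications.} Consider a formula in the two-layer fragment of~\cite{kjn}, with $n$ inner temporal subformulae of window $T_{in}$. By~\cite[Theorem~1]{kjn}, adding flags to the state turns satisfaction into a condition on the final state. The flags multiply the number of states by at most $3(T_{in}+2)^n$. Let $d$ be the indicator that this condition fails at the last step, and let $l=1-p_{thres}$. This cost is normalized, and an $\eps$-optimal policy satisfies the formula with probability at least $p_{thres}-\eps$. Our upper bounds therefore apply to the STL problem, with $S$ counting augmented states.

\section{Problem Formulation}

The costs are known and the transition probabilities are unknown. We keep the first two assumptions of~\cite{kjn} and drop the third, which concerns occupancy estimation.

\begin{assumption}\label{as:feas}
Some policy satisfies $D(\pi)\le l$.
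\end{assumption}

\begin{assumption}\label{as:br}
Let $L_\lambda=(C+\lambda D)/(1+\lambda)$. On input $\lambda\ge0$ and $\alpha>0$, the \emph{oracle} returns a policy $\pi$ with $L_\lambda(\pi)\le\min_{\pi'}L_\lambda(\pi')+\alpha$.
\end{assumption}

The oracle is any RL algorithm run on the normalized cost $(c+\lambda d)/(1+\lambda)$. Our main algorithm only requests $\alpha\ge\eps/80$, so the oracle of~\cite{kjn} with $\eps_{br}=\eps/80$ can answer all of its calls. We keep track of $\alpha$ because coarse calls are cheaper. An RL algorithm typically needs a number of episodes proportional to $\alpha^{-\gamma}$, most often with $\gamma=2$. We thus define the \emph{work} of a sequence of calls as
\[
\mathcal W_\gamma=\sum_t\alpha_t^{-\gamma},\qquad\gamma\ge1.
\]
An episode run outside the oracle is called a \emph{roll-out}.

\noindent\textbf{Problem 1.} Given $\eps,\delta\in(0,1)$, return an $\eps$-optimal Markov policy with probability at least $1-\delta$, using little work and few roll-outs.

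For comparison, consider the parameters required by~\cite[Theorem~2]{kjn} in the STL problem. The multiplier bound $B$ must be of order $1/\eps$. With average regret of order $B/\sqrt T$, this leads to order $\eps^{-4}$ accurate oracle calls. Each occupancy measure must have $\ell_1$ error $O(\min\{\eps/H,\eps^2\})$. The usual Monte Carlo bound then asks for order $SAH^2(H^2\eps^{-2}+\eps^{-4})$ roll-outs per call.

\section{Reduction to a Mixture of Two Policies}\label{sec:search}

We first compute an $\eps/2$-optimal mixture. Set
\[
\eta=\eps/80,\qquad l'=l+39\eta,\qquad\alpha_i=2^i\eta,
\]
where the \emph{level} $i$ ranges from $0$ to $I=\lceil\log_2(1/\eta)\rceil$. Aiming at $l'$ instead of $l$ will compensate for the oracle's error when the multiplier is large.

A \emph{probe} of $\lambda$ at level $i$ calls the oracle on $(\lambda,\alpha_i)$ and forms Monte Carlo estimates $\hat C,\hat D$ for the returned policy. The $t$-th probe at level $i$ uses $\lceil\log(4/\delta_{i,t})/(2\alpha_i^2)\rceil$ fresh roll-outs, where
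\[
\delta_{i,t}=\frac{\delta\,2^{-i-2}}{t(t+1)}.
\]
Let $\mathcal E$ be the event that both estimates of every probe are within the corresponding $\alpha_i$ of their means. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-\delta/2$. A probe at level $0$ is \emph{high} if $\hat D>l'$ and \emph{low} otherwise.

Algorithm~\ref{alg:search} has two phases. The first finds the scale of the multiplier among $\lambda_j=2^j-1$, where $0\le j\le J=\lceil\log_2(1+1/\eta)\rceil$. The second searches between $\lambda_j$ and $\lambda_{j+1}$. For $z\in[1,2]$, put $\lambda(z)=2^jz-1$ and
\[
y_\pi(z)=2^{-j}\big[C(\pi)+\lambda(z)(D(\pi)-l')\big].
\]
The function $y_\pi$ is affine with slope $D(\pi)-l'$, so $g=\min_\pi y_\pi$ is concave. A probe of $\lambda(z)$ provides the estimate $\hat g(z)=2^{-j}[\hat C+\lambda(z)(\hat D-l')]$.

\begin{algorithm}[t]
\caption{\texttt{Search}$(l,\eps,\delta)$}\label{alg:search}
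\begin{algorithmic}[0]
\State \textbf{Phase 1} (all probes at level $0$).
\State Probe $\lambda_0$. If it is low, \textbf{return} its policy.
\State Probe $\lambda_J$. Bisect the indices, keeping a high probe on the left and a low one on the right, until they are $j$ and $j+1$.
\State \textbf{Phase 2.} Set $[z_L,z_R]\gets[1,2]$.
\Repeat\ (one \emph{round})
\State $z_k\gets z_L+k(z_R-z_L)/4$ for $k=1,2,3$.
\For{$i=I,I-1,\ldots,0$}
\State Probe $\lambda(z_1),\lambda(z_2),\lambda(z_3)$ at level $i$.
\If{$\hat g(z_2)-\hat g(z_1)\ge9\alpha_i$}
\State $z_L\gets z_1$ (\emph{left cut}); end the round.
\EndIf
\If{$\hat g(z_2)-\hat g(z_3)\ge9\alpha_i$}
\State $z_R\gets z_3$ (\emph{right cut}); end the round.
\EndIf
\EndFor
\Until{a round makes no cut}
\State Let $\pi$ be the policy of the last probe of $\lambda(z_2)$.
\State Set $z'\gets z_R$ if that probe is high, and $z'\gets z_L$ otherwise.
\State Obtain $\pi'$ by probing $\lambda(z')$ at level $0$. If $z'\in\{1,2\}$, reuse the probe from Phase 1.
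\State \textbf{Return} the mixture $\mu$ of $\pi,\pi'$ whose weighted estimate $\hat D$ equals $l'$.
\end{algorithmic}
\end{algorithm}

Every round starts at the coarsest level. The next lemma shows that few rounds reach the fine levels. All remaining proofs are in the appendix.

\begin{lemma}\label{lem:count}
Phase 1 makes at most $2+\lceil\log_2J\rceil$ probes. On $\mathcal E$, the probe of $\lambda_J$ is low, and the rounds of Phase 2 make at most $81+18i$ probes in total at each level $i$.
\end{lemma}

\begin{lemma}\label{lem:mix}
On $\mathcal E$, the output of Algorithm~\ref{alg:search} is well defined and $\eps/2$-optimal.
\end{lemma}

We stop the search and return an arbitrary policy if a step is undefined or a count in Lemma~\ref{lem:count} would be exceeded. The counts then hold on every run.

\section{Learning a Markov Policy}

\subsection{The Conversion Step}

We convert the mixture with the same estimator as~\cite{kjn}, namely the empirical policy. The following bound takes the place of their Lemma~4.

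\begin{lemma}\label{lem:clone}
Let $\mu$ be any policy, possibly history-dependent, and let $\hat\pi$ be the empirical policy of $N$ independent episodes of $\mu$. For every normalized cost,
\begin{align*}
\E\,|C(\hat\pi)-C(\mu)|&\le\frac1{\sqrt N}+\frac{13S(H+1)}N,\\
|\E\,C(\hat\pi)-C(\mu)|&\le\frac{13S(H+1)}N.
\end{align*}
\end{lemma}

The term of order $N^{-1/2}$ does not involve the size of the MDP, and neither term involves $A$. In particular, the bound can be small when $N\ll A$, where the empirical occupancy measure may be almost maximally far from $q^\mu$ in $\ell_1$. The proof compares the flow of probability under $\hat\pi$ with the visit counts. It controls their discrepancy through a potential weighted by the variance that remains in the episode.

Algorithm~\ref{alg:main} adds a test, which turns this bound into a guarantee with high probability.

\begin{algorithm}[t]
\caption{\texttt{Search-and-Convert}$(l,\eps,\delta)$}\label{alg:main}
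\begin{algorithmic}[0]
\State $\mu\gets\texttt{Search}(l,\eps,\delta)$.
\State $N\gets\lceil4096/\eps^2+832S(H+1)/\eps\rceil$.
\For{$t=1,2,\ldots$}
\State $\hat\pi\gets$ empirical policy of $N$ fresh roll-outs of $\mu$.
\State Estimate $C$ and $D$ for both $\mu$ and $\hat\pi$, using $\lceil128\eps^{-2}\log(2^{t+4}/\delta)\rceil$ fresh roll-outs of each.
\If{$\hat C(\hat\pi)-\hat C(\mu)$ and $\hat D(\hat\pi)-\hat D(\mu)$ are $\le3\eps/8$}
\State \textbf{Return} $\hat\pi$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of the Returned Policy}

Lemmas~\ref{lem:count}--\ref{lem:clone} lead to our main result. Write $\Lambda=\log_2\log_2(16/\eps)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:feas} and~\ref{as:br}, Algorithm~\ref{alg:main} returns a Markov policy $\hat\pi$ such that, with probability at least $1-\delta$,
\[
C(\hat\pi)\le V^*+\eps,\qquad D(\hat\pi)\le l+\eps.
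\]
For every $\gamma\ge1$, its work is $\mathcal W_\gamma=O\big(\Lambda\,(80/\eps)^{\gamma}\big)$. Its expected number of roll-outs is
\[
O\Big(\frac{SH}{\eps}+\frac{\Lambda\log(\Lambda/\delta)}{\eps^2}\Big).
\]
The implied constants are absolute.
\end{theorem}

The reduction stores visit counts and a constant number of policies, and it estimates no transition probability. An oracle that may fail can be run with failure probability $\delta_{i,t}$, which adds at most $\delta/2$ to the overall failure probability.

As an example, suppose that all one-step costs are at most $1/(H+1)$. For rewards in $[0,1]$, the model-free algorithm of Li et al.~\cite{li} uses $O(SAH)$ memory and has regret $\tilde O(\sqrt{H^3SAK}+H^6SA)$ over $K$ episodes with high probability. Keeping its policies from logarithmically many random episodes and selecting among them by Monte Carlo gives an oracle. Theorem~\ref{thm:main} then solves the CMDP in $\tilde O(SAH/\eps^2+SAH^5/\eps)$ episodes. The leading term is the rate of~\cite{lly} in our normalization, here with a Markov policy as output.

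The constraint can also be met exactly if some policy has $D\le l-\zeta$ for a known $\zeta>0$. Mixing that policy into $\pi^*$ with weight $\eps/2$ shows that lowering the threshold by $\eps\zeta/2$ raises the optimum by at most $\eps/2$. Running Algorithm~\ref{alg:main} with the lowered threshold and accuracy $\eps\zeta/2$ therefore gives $D(\hat\pi)\le l$ and $C(\hat\pi)\le V^*+\eps$.

\subsection{Removing the Dependence on the State Space}\label{sec:free}

In the STL problem, $S$ includes the flags. We can avoid the term $SH/\eps$ if the RL algorithm takes control only after a given prefix has been executed. From its point of view, this is an ordinary MDP on steps $h,\ldots,H$ with a random initial state.

\begin{assumption}\label{as:prefix}
Given Markov decision rules for steps $0,\ldots,h-1$, the oracle returns a Markov policy that begins with them and minimizes $L_\lambda$ to within $\alpha$ among such policies.
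\end{assumption}

Let $\eps'=\eps/(H+1)$. For $h=0,\ldots,H$, run
\[
\texttt{Search}\big(\min\{1,l+h\eps'\},\ \eps',\ \delta/(H+1)\big)
\]
with the rules $\tilde\pi_0,\ldots,\tilde\pi_{h-1}$ held fixed. If it returns the mixture of $\pi,\pi'$ with weights $\theta,1-\theta$, set
\begin{equation}\label{eq:commit}
\tilde\pi_h=\theta\pi_h+(1-\theta)\pi'_h.
\end{equation}
The two policies reach step $h$ with the same state distribution. This is why one weight serves all states.

\begin{theorem}\label{thm:free}
Under Assumptions~\ref{as:feas} and~\ref{as:prefix}, the Markov policy $\tilde\pi$ is $\eps$-optimal with probability at least $1-\delta$. The work is $O\big(H(80/\eps')^\gamma\log_2\log_2(16/\eps')\big)$ and the number of roll-outs is $\tilde O(H^3/\eps^2)$. Neither bound depends on $S$ or $A$, even logarithmically.
\end{theorem}

\section{Lower Bounds}

We return to Assumption~\ref{as:br}. A \emph{reduction} is any randomized procedure that adaptively makes oracle calls and roll-outs of policies of its choice. It is \emph{correct} if it returns an $\eps$-optimal Markov policy with probability at least $2/3$, for every feasible CMDP of the given size and every oracle satisfying Assumption~\ref{as:br}.

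\begin{theorem}\label{thm:lbroll}
Let $S\ge6$, $A=2$, $H\ge3$, and $\eps\le1/128$. Even with unlimited calls to an exact oracle, a correct reduction has, on some instance, an expected number of roll-outs greater than
\[
\frac{1}{512\,\eps}\Big\lfloor\frac{S-4}2\Big\rfloor\Big\lfloor\frac{H-1}2\Big\rfloor.
\]
\end{theorem}

In these instances an optimal mixture is known in advance. The term $SH/\eps$ is thus the cost of requiring a Markov policy. The theorem also shows that Theorem~\ref{thm:free} cannot hold under Assumption~\ref{as:br} alone.

\begin{theorem}\label{thm:lbwork}
Let $\eps\le1/16$ and $M\ge1$. There is a number of actions $A$ with the following property. Consider a correct reduction for $S=4$ and $H=1$ that uses at most $M$ roll-outs in expectation on every instance. For each $\gamma\ge1$, its worst-case work is at least
\[
(4\eps)^{-\gamma}\log_3\Big(\tfrac35\big\lfloor\log_4(1/\eps)\big\rfloor\Big).
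\]
\end{theorem}

Hence, for fixed $\gamma$, the work in Theorem~\ref{thm:main} is optimal up to a constant among all reductions whose number of roll-outs is bounded independently of $A$.

\section{Conclusions}

Adding one constraint to a black-box RL algorithm costs a factor $\Theta(\log\log(1/\eps))$ in work, and requiring a Markov policy contributes a term $\Theta(SH/\eps)$ to the number of roll-outs. The remaining $\tilde O(\eps^{-2})$ roll-outs do not depend on the size of the MDP, and we have not optimized their logarithmic factors. Lemma~\ref{lem:clone} applies to mixtures of any size, but our multiplier search is specific to one constraint. The optimal work for several constraints is left open, as is the best dependence on $H$ in Theorem~\ref{thm:free}.

\appendix

\subsection{Proof of Lemma~\ref{lem:count}}

The count for Phase 1 is that of bisection, which does not require the probes to be monotone in the index. Assume $\mathcal E$. Comparing the oracle's answer $\pi$ at $\lambda_J\ge1/\eta$ with $\pi^*$ gives
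\[
\lambda_JD(\pi)\le1+\lambda_Jl+\eta(1+\lambda_J).
\]
Thus $D(\pi)\le l+3\eta$ and $\hat D\le l+4\eta$, so this probe is low.

In Phase 2 we have $y_\pi(z)=zL_{\lambda(z)}(\pi)-2^{-j}\lambda(z)l'$ and $z\le2$. A probe at level $i$ therefore satisfies
\begin{equation}\label{eq:probe}
g(z)\le y_\pi(z)\le g(z)+2\alpha_i,\quad|\hat g(z)-y_\pi(z)|\le2\alpha_i.
\end{equation}
Differences of $\hat g$ at that level are consequently accurate to $6\alpha_i$. A cut at $z_k$ implies
\begin{equation}\label{eq:cut}
g(z_2)-g(z_k)\ge3\alpha_i\ge3\eta,
\end{equation}
whereas passing level $i$ without a cut implies
\begin{equation}\label{eq:nocut}
g(z_2)-g(z_k)\le15\alpha_i,\qquad k=1,3.
\end{equation}

Fix a maximizer $z^*$ of $g$ on $[1,2]$, and let $f=g(z^*)-g$. This function is convex and non-negative on $[1,2]$. By~\eqref{eq:cut} and concavity, every cut keeps $z^*$ in $[z_L,z_R]$.

Suppose that~\eqref{eq:nocut} holds. If $z^*\ge z_2$, convexity gives
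\[
0=f(z^*)\ge f(z_2)-\frac{z^*-z_2}{z_2-z_1}\big(f(z_1)-f(z_2)\big).
\]
The ratio lies in $[0,2]$, so $f(z_2)\le30\alpha_i$. The case $z^*\le z_2$ is symmetric. In both cases $f(z_1),f(z_3)\le45\alpha_i$.

A round that probes level $i<I$ has passed level $i+1$, so it has $f(z_1),f(z_3)\le90\alpha_i$. This also holds for $i=I$, since $g$ is $2$-Lipschitz and $\alpha_I\ge1$. If such a round ends in a left cut, the new endpoint satisfies
\begin{equation}\label{eq:window}
3\eta\le f(z_L)\le90\cdot2^i\eta.
\end{equation}
Every left cut has $z_1\le z^*\le z_R$, and so
\[
f(z_1)\le\frac{z^*-z_1}{z^*-z_L}f(z_L)\le\frac34f(z_L).
\]
Hence at most $1+\log_{4/3}(30\cdot2^i)\le13+3i$ left cuts can satisfy~\eqref{eq:window}. The same bound holds for right cuts, and at most one round makes no cut. Level $i$ is therefore probed in at most $27+6i$ rounds, three times in each. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:mix}}

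If the probe of $\lambda_0=0$ is low, its policy has $C\le V^*+\eta$ and $D\le l+40\eta$, as required. Otherwise Phase 2 is run, and it terminates by Lemma~\ref{lem:count}.

We first check that one of $\pi,\pi'$ is high and the other low. Suppose that $\pi$ is high, so $z'=z_R$. If $z_R=2$, then $\pi'$ is low by Phase 1. Otherwise $z_R$ was set by a cut. By~\eqref{eq:cut}, some $z''\in[z'-1/4,z')$ has $g(z'')\ge g(z')+3\eta$. Then~\eqref{eq:probe} gives
\[
y_{\pi'}(z'')\ge g(z'')\ge y_{\pi'}(z')+\eta.
\]
The slope $D(\pi')-l'$ is thus at most $-4\eta$, and $\pi'$ is low. If $\pi$ is low, the symmetric argument shows that $\pi'$ is high. The mixture $\mu$ therefore exists, and
\begin{equation}\label{eq:Dmu}
|D(\mu)-l'|\le\eta.
\end{equation}
In particular, $D(\mu)\le l+40\eta=l+\eps/2$.

In the last round, \eqref{eq:probe} and~\eqref{eq:nocut} give $y_\pi(z_2)\le g(z_2)+2\eta$ and $y_\pi(z_k)\ge g(z_2)-15\eta$ for $k=1,3$. The affine function $y_\pi$ thus changes by at most $17\eta$ over a quarter of the interval. It follows that $y_\pi(z')\le g(z^*)+36\eta$. Since also $y_{\pi'}(z')\le g(z^*)+2\eta$, we obtain
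\[
y_\mu(z')\le g(z^*)+36\eta.
\]
Feasibility of $\pi^*$ and $z^*\ge1$ yield
\begin{align*}
g(z^*)&\le2^{-j}\big[V^*-39\eta\,(2^jz^*-1)\big]\\
&\le2^{-j}(V^*+39\eta)-39\eta.
\end{align*}
Finally, \eqref{eq:Dmu} and $\lambda(z')\le2^{j+1}$ give $y_\mu(z')\ge2^{-j}C(\mu)-2\eta$. Combining these three bounds,
\[
2^{-j}\big(C(\mu)-V^*-39\eta\big)\le-\eta.
\]
Hence $C(\mu)\le V^*+\eps/2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:clone}}

Write $x=(h,s)$ and $x_h=(h,s_h)$. Let $\bar\pi$ be the policy~\eqref{eq:bar} and $V_h$ its value function. Terms with index $H+1$ are zero. Then $V_0(s_0)=C(\mu)$. Define
\begin{align*}
\Delta(x,a)&=c_h(s,a)+p_hV_{h+1}(s,a)-V_h(s),\\
\sigma^2(x)&=\sum_a\bar\pi_h(a|s)\Delta(x,a)^2.
\end{align*}
Note that $\Delta(x,\cdot)$ has mean zero under $\bar\pi_h(\cdot|s)$.

Denote the episodes by $(s^i_h,a^i_h)_h$, $i=1,\ldots,N$, and put $p^i_h=p_h(\cdot|s_h^i,a_h^i)$. Let $\mathcal I(x)=\{i:s_h^i=s\}$ and
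\[
n(x)=|\mathcal I(x)|,\qquad Y(x)=\sum_{i\in\mathcal I(x)}\Delta(x,a_h^i).
\]
Let $\mathcal G_h$ be generated by all states and actions through step $h$. We use two facts, neither of which requires $\mu$ to be Markov.
\begin{itemize}
\item[(F1)] For each fixed $x$, conditionally on $\mathcal I(x)$ alone, the actions $a^i_h$ with $i\in\mathcal I(x)$ are independent with law $\bar\pi_h(\cdot|s)$.
\item[(F2)] Conditionally on $\mathcal G_h$, the states $s_{h+1}^i$ are independent with laws $p_h^i$.
\end{itemize}

\emph{Step 1: the first-order term.} Let $F\in[0,1]$ be the total cost of an episode, and let $m_h=V_{h+1}(s_{h+1})-p_hV_{h+1}(s_h,a_h)$. Telescoping gives
\begin{equation}\label{eq:tele}
F-V_0(s_0)=\sum_{h=0}^H\Delta(x_h,a_h)+\sum_{h=0}^{H-1}m_h.
\end{equation}
Under $\bar\pi$, the terms on the right are martingale differences when listed in chronological order. Since $\operatorname{Var}F\le1/4$, we get $\E_{\bar\pi}\sum_hm_h^2\le1/4$. The same argument, started from $x=(h,s)$, gives
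\begin{equation}\label{eq:K}
K(x):=\E_{\bar\pi}\Big[\sum_{t=h}^H\sigma^2(x_t)\,\Big|\,s_h=s\Big]\le\frac14.
\end{equation}

Under $\mu$, the $m_h$ are still martingale differences. Their second moments depend only on the occupancy measure, so $\E_\mu(\sum_hm_h)^2\le1/4$. The left side of~\eqref{eq:tele} has mean zero and $L_2$ norm at most $1/2$ under $\mu$. Therefore $\sum_h\Delta(x_h,a_h)$ has mean zero and $L_2$ norm at most $1$ under $\mu$. By independence of the episodes,
\begin{equation}\label{eq:first}
\E\sum_xY(x)=0,\qquad\E\Big|\sum_xY(x)\Big|\le\sqrt N.
\end{equation}

\emph{Step 2: a capped flow.} We send mass $N$ through the true MDP under $\hat\pi$, and at each $x$ discard whatever exceeds $2n(x)$. Formally, let $v(0,s)=N$ for $s=s_0$ and $v(0,s)=0$ otherwise, and define recursively
\begin{gather*}
u(x)=\min\{v(x),2n(x)\},\qquad r(x)=v(x)-u(x),\\
\rho(x)=\frac{u(x)}{n(x)},\qquad v(h+1,s')=\sum_{i=1}^N\rho(h,s_h^i)\,p_h^i(s').
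\end{gather*}
When $n(x)=0$ we set $\rho(x)=1$. Thus $\rho\in[0,2]$, $\rho(0,\cdot)=1$, and $r(0,\cdot)=0$. Both $\rho(h,\cdot)$ and $v(h+1,\cdot)$ are $\mathcal G_h$-measurable.

Let $U_h=V_h^{\hat\pi}-V_h$, which takes values in $[-1,1]$. The Bellman equations give
\[
U_h(s)=\sum_a\hat\pi_h(a|s)\big[\Delta(x,a)+p_hU_{h+1}(s,a)\big].
\]
Multiplying by $u(x)=\rho(x)n(x)$ and summing over $s$,
\begin{align*}
\sum_su(h,s)U_h(s)&=\sum_s\rho(h,s)Y(h,s)\\
&\quad+\sum_{s'}v(h+1,s')U_{h+1}(s').
\end{align*}
Since $v=u+r$, summing over $h$ yields
\begin{equation}\label{eq:dec}
N\big(C(\hat\pi)-C(\mu)\big)=\sum_xY(x)+R,
\end{equation}
where $R=\sum_x[(\rho(x)-1)Y(x)+r(x)U_h(s)]$.

Put $\chi(x)=n(x)(\rho(x)-1)^2$. By the inequality $|ab|\le a^2+b^2/4$,
\begin{equation}\label{eq:R}
|R|\le\sum_x\big[\chi(x)\sigma^2(x)+r(x)\big]+\sum_x\frac{Y(x)^2}{4n(x)\sigma^2(x)}.
\end{equation}
Fractions with zero denominator are omitted, since $Y(x)=0$ almost surely in that case. By (F1), the last sum has expectation at most $S(H+1)/4$. It remains to bound the first sum.

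\emph{Step 3: the weights.} Let $W_h(s)=1+\log(1+2K(x))$. By~\eqref{eq:K}, $1\le W_h\le3/2$. For $h<H$, Jensen's inequality and the recursion satisfied by $K$ give
\begin{align*}
\sum_a\bar\pi_h(a|s)\,e^{p_hW_{h+1}(s,a)}&\le e\,\big(1+2K(x)-2\sigma^2(x)\big)\\
&\le e^{W_h(s)-\sigma^2(x)}.
\end{align*}
The second inequality uses $1+2K\le2$ and $1-\sigma^2\le e^{-\sigma^2}$. Define
\[
Z(x)=\sum_{i\in\mathcal I(x)}\big[p_hW_{h+1}(s,a^i_h)-W_h(s)+\sigma^2(x)\big].
\]
By (F1), $\E e^{Z(x)}\le1$. The positive part satisfies $Z_+\le e^{Z-1}$, so
\begin{equation}\label{eq:Z}
\E Z(x)_+\le1/e.
\end{equation}

\emph{Step 4: the effect of one random count.} For real $v,n\ge0$, let
\[
\Psi(v,n)=\begin{cases}(v-n)^2/n,&v<2n,\\2v-3n,&v\ge2n.\end{cases}
\]
Then $\Psi(v(x),n(x))=\chi(x)+2r(x)$. For fixed $v$, the map $n\mapsto\Psi(v,n)$ is continuously differentiable. Its derivative lies in $[-3,1]$, and its second derivative is at most $8/n$ wherever it exists. For $\nu>0$ and $n\ge0$, it follows that
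\begin{equation}\label{eq:taylor}
\Psi(v,n)\le\Psi(v,\nu)+\partial_n\Psi(v,\nu)(n-\nu)+\frac{8(n-\nu)^2}\nu.
\end{equation}
Indeed, if $n\ge\nu/2$, the second derivative between $n$ and $\nu$ is at most $16/\nu$. If $n<\nu/2$, the Taylor remainder is at most $4|n-\nu|\le8(n-\nu)^2/\nu$.

Fix $x'=(h+1,s')$ and let $\nu=\sum_ip^i_h(s')$. By (F2), given $\mathcal G_h$, the count $n(x')$ has mean $\nu$ and variance at most $\nu$, while $v(x')$ is fixed. Suppose that $\nu>0$. The ratio $v(x')/\nu$ is an average of the numbers $\rho(h,s_h^i)\in[0,2]$ with weights $p_h^i(s')/\nu$. Hence~\eqref{eq:taylor} and Jensen's inequality give
\begin{multline}\label{eq:one}
\E\big[\chi(x')+2r(x')\,\big|\,\mathcal G_h\big]\le\nu\big(v(x')/\nu-1\big)^2+8\\
\le\sum_ip_h^i(s')\big(\rho(h,s_h^i)-1\big)^2+8.
\end{multline}
If $\nu=0$, then $v(x')=n(x')=0$ and the final bound holds trivially.

\emph{Step 5: the potential.} Let $\Theta_h=\sum_sW_h(s)\chi(h,s)$, so that $\Theta_0=0$. Multiply~\eqref{eq:one} by $W_{h+1}(s')\in[1,3/2]$, sum over $s'$, and group the episodes by their state at step $h$. We obtain
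\begin{align*}
&\E\Big[\Theta_{h+1}+2\sum_{s'}r(h+1,s')\,\Big|\,\mathcal G_h\Big]\\
&\le\sum_s(\rho(h,s)-1)^2\sum_{i\in\mathcal I(h,s)}p_hW_{h+1}(s,a_h^i)+12S\\
&\le\Theta_h-\sum_s\chi(h,s)\sigma^2(h,s)+\sum_sZ(h,s)_++12S.
\end{align*}
The last line uses the definition of $Z$ and the bound $(\rho-1)^2Z\le Z_+$. This bound holds pointwise, so the dependence between $\rho$ and the actions at step $h$ plays no role.

Take expectations, apply~\eqref{eq:Z}, and sum over $h<H$. Since $\Theta_H\ge\sum_s\chi(H,s)\sigma^2(H,s)$, we arrive at
\[
\E\sum_x\big[\chi(x)\sigma^2(x)+2r(x)\big]\le(12+1/e)SH.
\]
Together with~\eqref{eq:R}, this gives $\E|R|\le13S(H+1)$. Both claims now follow from~\eqref{eq:first} and~\eqref{eq:dec}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

By Hoeffding's inequality, the four estimates in iteration $t$ are all accurate to $\eps/16$, except with probability at most $\delta2^{-t-1}$. These probabilities sum to $\delta/2$. When the estimates are accurate, an accepted policy exceeds $\mu$ by at most $\eps/2$ in each cost. Lemma~\ref{lem:mix} and $\Pr(\mathcal E)\ge1-\delta/2$ then give the first claim.

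With the chosen $N$, the first bound of Lemma~\ref{lem:clone} is at most $\eps/32$ for each of $c$ and $d$. By Markov's inequality, both costs of $\hat\pi$ are within $\eps/4$ of those of $\mu$ with probability at least $3/4$. Such a policy is accepted whenever the estimates are accurate. Each iteration thus terminates with conditional probability at least $1/2$. The loop therefore uses $O(N+\eps^{-2}\log(2/\delta))$ roll-outs in expectation.

By Lemma~\ref{lem:count}, including the final probe, the work is at most
\[
\eta^{-\gamma}\Big(3+\lceil\log_2J\rceil+\sum_{i\ge0}(81+18i)2^{-i}\Big)=O(\Lambda\eta^{-\gamma}).
\]
The $O(\Lambda)$ probes at level $0$ use $O(\eps^{-2}\log(\Lambda/\delta))$ roll-outs each. The $O(i)$ probes at level $i\ge1$ use $O(4^{-i}\eps^{-2}(i+\log(1/\delta)))$ roll-outs each. Summing over $i$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:free}}

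Let $\Pi_h$ be the set of Markov policies that begin with $\tilde\pi_0,\ldots,\tilde\pi_{h-1}$. The proofs of Lemmas~\ref{lem:count} and~\ref{lem:mix} are unchanged when the minima defining $g$, $V^*$, and the oracle are taken over $\Pi_h$. Assume that the estimates in all $H+1$ searches are accurate, which has probability at least $1-\delta$.

We show by induction that $\Pi_h$ contains a policy that is $h\eps'$-optimal for the original problem. For $h=0$ this follows from~\eqref{eq:bar}. If it holds for $h$, the $h$-th search has a feasible problem with optimum at most $V^*+h\eps'$. Its output $\mu$ is then $(h+1)\eps'$-optimal for the original problem.

Both components of $\mu$ lie in $\Pi_h$, so the choice of component is independent of $s_h$. The policy $\bar\pi$ in~\eqref{eq:bar} therefore agrees with $\tilde\pi_0,\ldots,\tilde\pi_{h-1}$ and with~\eqref{eq:commit} at all states of positive probability. We define it to agree at the other states as well. It then belongs to $\Pi_{h+1}$ and has the same costs as $\mu$, which completes the induction.

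The only member of $\Pi_{H+1}$ is $\tilde\pi$. The work and roll-outs are those of $H+1$ searches at accuracy $\eps'$, as counted in the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lbroll}}

Let $m=\lfloor(S-4)/2\rfloor$, $T=\lfloor(H-1)/2\rfloor$, and $\xi=64\eps/T$. The actions are $0$ and $1$. The states are $s_0$, two hubs $o_0,o_1$, a sink, and the pairs $(j,0),(j,1)$ for $1\le j\le m$. Any remaining state is unused. Draw independent uniform bits $\beta_{t,j}$ for $1\le t\le T$ and $1\le j\le m$. The transitions are as follows, with $\oplus$ denoting addition modulo $2$.
\begin{itemize}
\item At step $0$, action $b$ leads from $s_0$ to $o_b$.
\item At step $2t-1$, under either action, $o_b$ moves to $(j,b\oplus\beta_{t,j})$ with probability $\xi/m$ for each $j$, and otherwise stays.
\item At step $2t$, the state $(j,b\oplus\beta_{t,j})$ moves to $o_b$ under action $b$ and to the sink under action $1-b$.
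\end{itemize}
All other transitions are self-loops. Costs are incurred only at step $H$. There $(c,d)$ equals $(0,1)$ at $o_0$, $(1,0)$ at $o_1$, and $(1,1)$ elsewhere. Let $l=1/2$.

Every policy has $C+D=1+\Pr(\text{sink})$. The even mixture of the two constant policies never reaches the sink, so $V^*=1/2$. The oracle returns the constant policy $0$ if $\lambda\le1$ and the constant policy $1$ otherwise. These answers are exactly optimal and do not depend on the bits.

For a Markov policy $\pi$, define
\[
\kappa_{t,j}=\frac12\sum_{b=0}^1\pi_{2t}\big(1-b\,\big|\,(j,b\oplus\beta_{t,j})\big),
\]
and let $\bar\kappa\in[0,1]$ be the average over $t$ and $j$. Suppose that $\pi$ is $\eps$-optimal. Since $C\ge\Pr(a_0=1)$ and $D\ge\Pr(a_0=0)$, each first action has probability at least $1/2-\eps\ge1/4$. Counting only mistakes at the first departure from a hub, and using $\xi T\le1/2$,
\[
2\eps\ge\Pr(\text{sink})\ge\sum_{t,j}(1-\xi)^{t-1}\frac\xi m\cdot\frac{\kappa_{t,j}}2\ge16\eps\bar\kappa.
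\]
Success therefore requires $\bar\kappa\le1/8$.

Call $\beta_{t,j}$ \emph{exposed} if some roll-out is in pair $j$ at step $2t$. Each roll-out exposes it with conditional probability at most $\xi/m$. Suppose that the expected number of roll-outs is at most $m/(8\xi)=mT/(512\eps)$ on every instance. Then each bit is exposed with probability at most $1/8$.

The likelihood of the observations does not depend on unexposed bits, so these remain uniform given the observations and the output. The two values of $\kappa_{t,j}$ for $\beta_{t,j}=0,1$ sum to $1$. Hence $\E\bar\kappa\ge7/16$. Markov's inequality applied to $1-\bar\kappa$ gives
\[
\Pr(\bar\kappa\le1/8)\le\frac{9/16}{7/8}=\frac9{14}<\frac23,
\]
which contradicts correctness. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lbwork}}

The states are the elements of $\{0,1\}^2$. Costs vanish at step $0$, and at step $1$ the pair $(c,d)$ equals the state. A first action can thus be given any pair of expected costs in $[0,1]^2$. Let $l=0$, $m=\lfloor\log_4(1/\eps)\rfloor$, and $w_j=4^j\eps$ for $1\le j\le m$.

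The actions consist of $b_0$ and $m$ disjoint blocks of size $\lceil900M\rceil$. Independently, draw $b_j$ uniformly from block $j$ and an index $k$ uniformly from $\{1,\ldots,m\}$. For $j\ge k$, action $b_j$ has expected costs $(w_j,0)$. Every other action, including $b_0$, is \emph{ordinary} and has expected costs $(0,4\eps)$.

Here $V^*=w_k$. An $\eps$-optimal policy puts mass at most $1/4$ on ordinary actions. It puts mass at most $(w_k+\eps)/(4w_k)\le5/16$ on the actions $b_j$ with $j>k$. Its most likely first action is therefore $b_k$, which identifies $k$.

On input $(\lambda,\alpha)$, let $\tau=\alpha(1+\lambda)$. Let $j(\tau)$ be the largest $j$ with $w_j\le\tau$, or $0$ if there is none. The oracle returns $b_0$ if $w_k\ge4\eps\lambda-\tau$, and $b_{\max\{k,j(\tau)\}}$ otherwise. This satisfies Assumption~\ref{as:br}, because the minimum of $C+\lambda D$ is $\min\{4\eps\lambda,w_k\}$.

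If $\alpha\ge4\eps$, the answer is $b_0$ for every $k$. If $\alpha<4\eps$, the index of the answer is $0$, $j(\tau)$, or some $j$ with $\tau<w_j<4\eps\lambda$. Since $4\eps\lambda/\tau<4\eps/\alpha$, the number of possible indices is at most
\begin{equation}\label{eq:branch}
3+\log_4(4\eps/\alpha)\le3^{4\eps/\alpha}.
\end{equation}

Suppose that the work never exceeds $(4\eps)^{-\gamma}\omega$. Since $\gamma\ge1$, every run has
\begin{equation}\label{eq:budget}
\sum_{t:\,\alpha_t<4\eps}\frac{4\eps}{\alpha_t}\le\omega.
\end{equation}
Stop the reduction before it exceeds $30M$ roll-outs. This lowers its success probability by at most $1/30$.

Consider a modified experiment in which each $b_j$ behaves as an ordinary action in roll-outs until the oracle has returned it. We also stop this experiment before it would violate~\eqref{eq:budget}. Given its observations, an action $b_j$ that has not been returned is uniform on its block. Each roll-out therefore plays such an action with probability at most $1/(900M)$. The two experiments can thus be coupled to agree except with probability $1/30$. The modified one identifies $k$ with probability at least $2/3-1/15=3/5$.

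Now fix $b_1,\ldots,b_m$ and all random seeds, including those of the roll-outs. The modified experiment depends on $k$ only through the oracle's answers, so it is a decision tree. By~\eqref{eq:branch} and~\eqref{eq:budget}, the product of the branching numbers along any path is at most $3^\omega$. The tree therefore has at most $3^\omega$ leaves, and it identifies $k$ with probability at most $3^\omega/m$. Hence $\omega\ge\log_3(3m/5)$. \hfill$\square$

\end{document}
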